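# Fuzzy Preference Banzhaf: Optimal Faithfulness among Continuous Attributions at a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference Banzhaf gives every feature its own masking probability, and experiments suggest that tuning these probabilities improves faithfulness at little cost in robustness. We determine how far this idea can go. We call an attribution method stable if its scores depend continuously on the game, and we judge it by the value of the features it selects. Our main setting is soft selection, which thresholds the scores after adding independent logistic noise and selects $k$ of the $d$ features on average. We prove that fuzzy Preference Banzhaf values, which average over a tuned distribution of preferences, are complete: for each budget and each stable method, a stable fuzzy rule is as faithful on every game with bounded marginal contributions, up to an arbitrarily small error. On monotone submodular games, when $k$ is a proper divisor of $d$, the best worst-case ratio of a stable method to the optimum is exactly $1-(1-k/d)^{d/k}$. The upper bound is topological and assumes no axioms or limits on computation. As $k$ and $d/k$ grow, the ratio tends to $1-1/e$, which a stable fuzzy rule approaches with polynomially many exact Preference Banzhaf evaluations. In the same regime, a single continuously chosen preference vector cannot exceed $1/2$, and untuned preferences have ratio tending to zero.

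## 1 Introduction

Feature attribution methods such as LIME [2] and KernelSHAP [3] explain a prediction by giving each input feature a score. Two things are usually asked of these scores. They should be faithful, so that inserting or deleting the top features has a large effect on the prediction. They should also be robust, so that a small change in the model or the input changes them only slightly.

Game-theoretic methods treat the features $N=\{1,\dots,d\}$ as players of a game $v$ and average their marginal contributions $\Delta_i v(S)=v(S\cup i)-v(S\setminus i)$. Preference Banzhaf [1] lets each feature $i$ join the coalition independently with its own probability $w_i$, called its preference:

$$\psi_i(v,w)=\mathbb E_{S\sim w}[\Delta_i v(S)]. \tag{1}$$

The experiments in [1] find that adapting $w$ to the model raises faithfulness with little loss of robustness. That paper leaves open how to choose $w$ optimally, and asks for a fuzzy version that is not tied to one $w$.

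Once $w$ depends on the model, the attribution is nonlinear in $v$. Impossibility results for linear attributions [6, 7] then no longer apply, and recent work turns to nonlinear methods for this reason [7, 8]. This raises two questions. How faithful can any robust attribution be? Can tuned preferences reach that limit?

We answer both for a given budget of $k$ features, taking continuity in the game as a minimal requirement of robustness. We interpret a fuzzy preference as a probability distribution over preference vectors. Our contributions are as follows:

- We bound the worst-case faithfulness of every continuous attribution method on monotone submodular games (Theorem 1).
- We show that, under soft selection, continuous fuzzy Preference Banzhaf rules match any continuous method game by game, up to an arbitrarily small error. This does not need submodularity (Theorem 2).
- We deduce that the bound is tight on monotone submodular games when $k$ is a proper divisor of $d$ (Theorem 3). For $k\le d/2$, we approach the ratio $1-1/e$ with polynomially many exact evaluations of (1) (Theorem 4).
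- We show that, for large $k$ and $d/k$, neither untuned preferences nor one continuously tuned preference vector can reach this ratio (Theorem 5).

## 2 Related Work

### 2.1 Limits of Model-Agnostic Explanations

Bilodeau et al. [6] show that complete and linear attributions can be no better than guessing at inferring model behavior. Fokkema et al. [9] show that attributions continuous in the input cannot always provide recourse. This is the closest precedent for our use of continuity. Caraker et al. [10] give an impossibility result for stable rankings under collinearity. Topological arguments also limit replicable learning [11]. To our knowledge, no earlier work determines the optimal faithfulness of continuous attributions or gives a family that attains it.

### 2.2 Game-Theoretic XAI and Feature Selection

The value (1) is the gradient of Owen's multilinear extension [4], and its regression form appears in [5]. TreeGrad-Ranker [7] aggregates such gradients along an optimization path and improves insertion and deletion scores empirically. It is the closest existing method to our fuzzy values.

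Our proofs borrow several ideas:

- Theorem 1 applies a fixed-point argument to weighted versions of standard symmetry-gap games [12]. The same constant is known as a query threshold for submodular maximization [15]. Here it binds even with unlimited computation.
- Theorem 2 is a regularized minimax argument in the spirit of Wald's complete class theorems [17].
- Theorem 3 uses the exponential mechanism [16] and the continuous greedy inequality [13, 14].
- Theorem 4 combines that inequality with an update like smooth fictitious play [19].
- Theorem 5(a) adapts the layered games of [18].

## 3 Method

### 3.1 Definition

**Games.** A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Let $f(S)$ be the model output when only $S$ is unmasked. Then $v(S)=f(S)-f(\emptyset)$ measures insertion, and $v(S)=f(N)-f(N\setminus S)$ measures deletion. Passing between the two replaces $w$ by $\mathbf 1-w$ in (1).

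Put $\|v\|=\max_{i,S}|\Delta_i v(S)|$ and $\mathcal V=\{v:\|v\|\le1\}$. Let $\mathcal S$ be the set of monotone submodular games with $\|v\|=1$. In these games every $\Delta_i v(S)$ is nonnegative and nonincreasing in $S$, so features supply evidence that may be redundant.

The budget $k$ is an integer with $1\le k<d$, and $\mathrm{OPT}_k=\max_{|S|=k}v(S)$. On $\mathcal S$ we have $1\le \mathrm{OPT}_k\le k$. The multilinear extension $F_v(w)=\mathbb E_{S\sim w}[v(S)]$ satisfies $\nabla F_v(w)=\psi(v,w)$.

**Methods.** An attribution method is any map $\Phi$ from games to $\mathbb R^d$. It is *stable* if it is continuous. A *fuzzy preference* is a probability measure $\mu$ on $[0,1]^d$, and its *fuzzy Preference Banzhaf value* is

$$\Psi(v,\mu)=\int\psi(v,w)\,d\mu(w). \tag{2}$$

A *fuzzy rule* chooses $\mu=\mu(v)$. It is stable if this choice is weakly continuous, in which case its scores are continuous too. Each score is an average of the feature's own marginal contributions. Every fuzzy rule therefore satisfies the dummy axiom and gives nonnegative scores in monotone games.

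**Selections.** The *hard selection* $T_k(\phi)$ consists of the $k$ features with the highest scores $\phi_i$, with ties going to smaller indices. Its faithfulness is $v(T_k(\phi))$.

The *soft selection* adds independent logistic noise of scale $\tau>0$ to the scores and keeps the features above a threshold $\lambda$. Feature $i$ is kept with probability

$$x_k^\tau(\phi)_i=\frac{1}{1+e^{-(\phi_i-\lambda)/\tau}}, \tag{3}$$

where $\lambda$ is the unique number that makes these probabilities sum to $k$. Thus $x_k^\tau(\phi)$ lies in $X_k=\{x\in[0,1]^d:\sum_i x_i=k\}$ and is continuous in $\phi$. Its faithfulness is $F_v(x_k^\tau(\phi))$. Definition (3) also applies to real budgets in $(0,d)$. For small $\tau$, soft selection amounts to breaking near-ties at random.

### 3.2 The Limit for Stable Attribution

If stability is not required, tuning is perfect on $\mathcal S$. Let $S$ be an optimal $k$-set with the smallest sum of indices, and take $w=\mathbf 1_S$. For $i\in S$ and $j\notin S$, submodularity gives

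$$0\ge v((S\setminus i)\cup j)-v(S)\ge\psi_j-\psi_i.$$

If $\psi_i=\psi_j$, the swapped set is also optimal, so $i<j$. Hence $T_k(\psi)=S$.

Continuity rules this out for every method. Write $\rho(m)=1-(1-1/m)^m$, which decreases to $1-1/e$.

**Theorem 1. Limit for Stable Attribution.** *Let $\Phi:\mathcal S\to\mathbb R^d$ be continuous and let $m=\lfloor d/k\rfloor$. There is a game $v\in\mathcal S$ with $\mathrm{OPT}_k=k$ whose scores $\phi=\Phi(v)$ satisfy:*

*(a) $v(T_j(\phi))\le\lceil j/m\rceil$ for every $j\le d$;*

*(b) $F_v(x_k^\tau(\phi))\le\rho(m)\,\mathrm{OPT}_k$ for every $\tau>0$.*

By (a), the worst-case ratio of a stable method under hard selection is at most $\lceil k/m\rceil/k\le3\max(1/k,k/d)$. Untuned methods already achieve this order:

- The preference $w=0$ has ratio at least $1/k$, since its top feature has value 1. This is exactly optimal when $k^2\le d$.
- The Shapley value has ratio at least $k/d$. Its scores sum to $v(N)$, and by submodularity their sum over any set $T$ is at most $v(T)$.

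Part (a) also limits the area over the perturbation curve, $\frac1d\sum_j v(T_j)$, a metric used in [1]. For $d=k^2$, this area is at most $(k+1)/2$, while the best ranking achieves at least $k-1$. A uniformly random ranking achieves half of the optimal area in expectation on every game in $\mathcal S$, since $\mathbb E\,v(T_j)\ge(j/d)v(N)$. Asymptotically, the hard ranking of a stable method has no better worst-case area than a random ranking.

### 3.3 Completeness of Fuzzy Preference Banzhaf

Under soft selection, tuning does much more. The scores in (2) cannot be chosen freely, because they all average marginal contributions under one coalition distribution. Our main theorem shows that this restriction costs arbitrarily little.

**Theorem 2. Completeness.** *Let $\mathcal D\subseteq\mathcal V$, let $u:\mathcal D\to X_k$ be any map, and let $\tau>0$. There is a fuzzy rule $\mu$, supported on $\{0,1\}^d$, whose soft selection $x(v)=x_k^\tau(\Psi(v,\mu(v)))$ satisfies*

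$$F_v(x(v))\ge F_v(u(v))-2\tau d\qquad\text{for every }v\in\mathcal D.$$

*Moreover, for all $v,v'\in\mathcal D$,*

$$\max\{\|\mu(v)-\mu(v')\|_1,\ \|x(v)-x(v')\|_2\}\le\frac{\|u(v)-u(v')\|_1+2d\|v-v'\|}{\tau}. \tag{4}$$

To compete with a stable method $\Phi$ at noise level $\tau'$, take $u(v)=x_k^{\tau'}(\Phi(v))$ and a small $\tau$. The resulting fuzzy rule is stable by (4). Its scores also obey

$$\|\Psi(v,\mu(v))-\Psi(v',\mu(v'))\|_\infty\le\|\mu(v)-\mu(v')\|_1+\|v-v'\|.$$

Choosing $u$ suitably gives the optimal worst-case ratio.

**Theorem 3. Optimal Stable Faithfulness.** *For every $\epsilon\in(0,1)$, there is a fuzzy rule on $\mathcal S$ whose soft selection at $\tau=\epsilon/(3d)$ has faithfulness at least $(\rho(d/k)-\epsilon)\mathrm{OPT}_k$ on every game. The rule, its scores and its selection probabilities are $O(d^5/\epsilon^2)$-Lipschitz in the norms above. Consequently, if $k$ divides $d$,*

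$$\sup_{\Phi\text{ continuous},\ \tau>0}\ \inf_{v\in\mathcal S}\ \frac{F_v(x_k^\tau(\Phi(v)))}{\mathrm{OPT}_k}=1-\Big(1-\frac kd\Big)^{d/k},$$

*and the supremum over stable fuzzy rules is the same.*

### 3.4 Efficient Computation

The rule in Theorem 3 sums over all coalitions. An efficient alternative follows the intuition of [1] that a feature with a higher payoff should have a higher preference. Start from $\Psi_1=\psi(v,0)$ and iterate

$$w_t=x^\tau_{kt/T}(\Psi_t),\qquad \Psi_{t+1}=(1-\alpha)\Psi_t+\alpha\,\psi(v,w_t). \tag{5}$$

The expected coalition size grows slowly to $k$, and the scores are a moving average of Preference Banzhaf values.

**Theorem 4. Efficient Fuzzy Rule.** *Let $k\le d/2$ and $\epsilon\in(0,1)$. Set $\tau=\epsilon/(4d)$, $\alpha=\tau/d$ and $T=\lceil10^4d^7/\epsilon^4\rceil$. Then $\Psi_T$ is the value of a stable fuzzy rule and uses $T$ exact evaluations of $\psi$. For every $v\in\mathcal S$,*

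$$F_v(x_k^\tau(\Psi_T))\ge(1-1/e-\epsilon)\,\mathrm{OPT}_k.$$

### 3.5 Necessity of Tuning and Averaging

One might hope to drop the average in (5) and report the Preference Banzhaf value at the last preference. Neither this nor any other continuous choice of one preference vector keeps the guarantee.

**Theorem 5. Untuned and Single Preferences.** *For every $\epsilon>0$, there is a constant $C$ such that the following hold whenever $k\ge C$ and $d\ge Ck$.*

*(a) For every fixed fuzzy preference $\mu$, there is $v\in\mathcal S$ with $F_v(x_k^\tau(\Psi(v,\mu)))\le\epsilon\,\mathrm{OPT}_k$ for all $\tau>0$.*

*(b) For every continuous $w:\mathcal S\to[0,1]^d$, there is $v\in\mathcal S$ on which the scores $\psi(v,w(v))$ have faithfulness at most $(1/2+\epsilon)\mathrm{OPT}_k$. This holds for hard selection with any tie-breaking, and for soft selection at all $\tau>0$.*

The games in (b) have two groups of features, each supplying about half of the evidence. A good explanation must give the two groups similar scores. We construct a path of games along which the preferences that do so fold back on themselves. A continuous rule cannot follow the fold, so at some point one whole group outranks the other by a fixed relative margin.

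Table 1 collects the results. All proofs are in the Appendix.

**Table 1:** Best worst-case ratio to $\mathrm{OPT}_k$ on $\mathcal S$ as $k\to\infty$ and $d/k\to\infty$.

| Attribution | Selection | Limiting ratio |
|---|---|---|
| Any stable method | hard | $0$ |
| Untuned fuzzy preference | soft | $0$ |
| One continuously tuned preference | soft | at most $1/2$ |
| **Stable fuzzy rule** | soft | $1-1/e$ |
| Any stable method | soft | $1-1/e$ |
| One discontinuously tuned preference | hard | $1$ |

## 4 Conclusion

At a given budget and under soft selection, stable fuzzy Preference Banzhaf rules match every stable attribution method, up to an arbitrarily small error. On monotone submodular games, continuity alone limits the worst-case ratio to $1-1/e$ as $d/k$ grows. Approaching that ratio with continuously chosen preferences requires both tuning and averaging, and iteration (5) supplies both.

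## 5 Limitations and Future Directions

Our results are theoretical, and our rules depend on the budget. Soft selection meets the budget only in expectation. Theorem 1(a) uses ties broken by index, while Theorem 1(b) covers independent noise. Neither covers methods that draw the whole selected set jointly.

Our notion of robustness concerns changes in the game, whereas [1] measures variation across random seeds. Theorem 5(b) assumes that the preference itself is continuous, which is stronger than continuity of the scores. Its constant $C$ is very large, and we do not know whether $1/2$ is attainable.

Finally, Theorem 3 gives a polynomial Lipschitz constant with exponential computation. Theorem 4 uses polynomially many exact evaluations, but we prove only continuity for it. Obtaining both properties at once remains open.

## A Proofs

We use three standard facts.

First, for $v\in\mathcal S$, $O\subseteq N$ and $w\in[0,1]^d$,

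$$v(O)\le F_v(w)+\sum_{i\in O}(1-w_i)\psi_i(v,w). \tag{6}$$

This is the expectation over $S\sim w$ of $v(O)\le v(S)+\sum_{i\in O}[v(S\cup i)-v(S)]$.

Second, let $H(x)=-\sum_i[x_i\ln x_i+(1-x_i)\ln(1-x_i)]$ and $\ell(x)_i=\ln(x_i/(1-x_i))$. Then $H$ is strictly concave, $0\le H\le d$, $\nabla H=-\ell$, and

$$\langle\ell(x)-\ell(x'),x-x'\rangle\ge4\|x-x'\|_2^2. \tag{7}$$

A point $x\in X_k$ equals $x_k^\tau(\phi)$ exactly when $\phi=\lambda\mathbf 1+\tau\ell(x)$ for some $\lambda$.

Third, if $p\propto e^{a/\tau}$ and $p'\propto e^{a'/\tau}$ are distributions on a finite set, Pinsker's inequality gives

$$\langle p-p',a-a'\rangle=\tau\,[\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)]\ge\tau\|p-p'\|_1^2. \tag{8}$$

### A.1 Proof for Theorem 1

Split the first $km$ features into consecutive blocks $C_1,\dots,C_k$ of size $m$. Let $P\subset\mathbb R^d$ be the product of the probability simplices on these blocks, with all other coordinates zero. For $p\in P$, define

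$$v_p(S)=\sum_{c=1}^k\frac{\max_{i\in S\cap C_c}p_i}{\max_{i\in C_c}p_i},$$

where an empty maximum is zero. This game lies in $\mathcal S$, has $\mathrm{OPT}_k=k$, and is continuous in $p$.

By Brouwer's theorem, the map $p\mapsto\mathrm{Proj}_P(p-\Phi(v_p))$ has a fixed point $p$. Put $v=v_p$ and $\phi=\Phi(v)$. The projection inequality gives $\langle\phi,p'-p\rangle\ge0$ for all $p'\in P$. Call $i$ *useful* if $p_i>0$. Then every useful feature of $C_c$ has the lowest score in its block, $s_c=\min_{i\in C_c}\phi_i$.

(a) Order the blocks by decreasing $s_c$, breaking ties by index. If $T_j(\phi)$ contains a useful feature of some block, it contains every feature of every earlier block. So if $r$ blocks contribute to $v(T_j)$, then $j\ge(r-1)m+1$. Each block contributes at most 1, so $v(T_j)\le r\le\lceil j/m\rceil$.

(b) Let $x=x_k^\tau(\phi)$ and $q_c=\min_{i\in C_c}x_i$. Each useful feature of $C_c$ is selected with probability $q_c$, and $m\sum_cq_c\le k$. By Jensen's inequality,

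$$F_v(x)\le\sum_c[1-(1-q_c)^m]\le k\rho(m).\qquad\square$$

### A.2 Proof for Theorem 2

**Construction.** Fix $v$ and write $u=u(v)$. Let $g_S=\psi(v,\mathbf 1_S)=(\Delta_iv(S))_{i\in N}\in[-1,1]^d$. On $X_k$, define

$$J(x)=\tau\ln\sum_{S\subseteq N}e^{\langle u-x,g_S\rangle/\tau}-\tau H(x).$$

This function is continuous and strictly convex, so it has a unique minimizer $x$. No coordinate of $x$ is 0 or 1, since the derivative of $J$ toward $(k/d)\mathbf 1$ would then be $-\infty$.

Put $a_S=\langle u-x,g_S\rangle$. Let $\mu(v)$ give the preference $\mathbf 1_S$ probability $\mu_S\propto e^{a_S/\tau}$, and write $\Psi=\sum_S\mu_Sg_S$. The gradient $\nabla J(x)=-\Psi+\tau\ell(x)$ is a multiple of $\mathbf 1$ by optimality. Hence $x=x_k^\tau(\Psi)$, so the minimizer is the soft selection of the rule.

**Faithfulness.** We have $J(x)\le J(u)\le\tau d\ln2$. Therefore, for every $S$,

$$\langle u-x,g_S\rangle\le J(x)+\tau H(x)\le2\tau d.$$

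Every gradient of $F_v$ on $[0,1]^d$ is a convex combination of the $g_S$. It follows that

$$F_v(u)-F_v(x)=\int_0^1\langle u-x,\nabla F_v(x+s(u-x))\rangle\,ds\le2\tau d.$$

**Stability.** Use primes for the objects of a second game $v'$. Put $\delta=\|v-v'\|$, $\eta=\|u-u'\|_1$, $A=\|\mu-\mu'\|_1$ and $B=\|x-x'\|_2$. By (8), (7) and $\langle x-x',\mathbf 1\rangle=0$,

$$\tau A^2\le\langle\mu-\mu',a-a'\rangle,\qquad4\tau B^2\le\langle x-x',\Psi-\Psi'\rangle.$$

Substitute the identities

$$a_S-a'_S=-\langle x-x',g_S\rangle+\langle u-u',g_S\rangle+\langle u'-x',g_S-g'_S\rangle,$$

$$\Psi-\Psi'=\sum_S(\mu_S-\mu'_S)g_S+\sum_S\mu'_S(g_S-g'_S).$$

When the two inequalities are added, the contributions of the first terms cancel. Since $\|g_S-g'_S\|_\infty\le\delta$, what remains is

$$\tau(A^2+4B^2)\le A(\eta+d\delta)+B\sqrt d\,\delta\le\max(A,B)(\eta+2d\delta).$$

The left side is at least $\tau\max(A,B)^2$, which proves (4). $\square$

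### A.3 Proof for Theorem 3

We construct a Lipschitz map $u$ and apply Theorem 2.

Let $\pi$ be the distribution on $k$-sets with $\pi_S\propto e^{v(S)/\tau}$, and let $y=\mathbb E_\pi\mathbf 1_S\in X_k$. The entropy of $\pi$ is at most $d$, so

$$\mathbb E_\pi v\ge\tau\ln\sum_{|S|=k}e^{v(S)/\tau}-\tau d\ge\mathrm{OPT}_k-\tau d.$$

Put $z_i(s)=1-e^{-sy_i}$. Averaging (6) over $O\sim\pi$ gives

$$\frac{d}{ds}F_v(z(s))=\sum_iy_i(1-z_i(s))\,\psi_i(v,z(s))\ge\mathbb E_\pi v-F_v(z(s)).$$

Hence $F_v(z(s))\ge(1-e^{-s})\mathbb E_\pi v$. Take $s=-(d/k)\ln(1-k/d)\le d$ and write $z=z(s)$. Then $1-e^{-s}=\rho(d/k)$, and Jensen's inequality gives $\|z\|_1\le d(1-e^{-sk/d})=k$. Define

$$u=\mathbf 1-(d-k)\frac{\mathbf 1-z}{\|\mathbf 1-z\|_1}.$$

Then $u\in X_k$ and $u\ge z$ coordinatewise, so $F_v(u)\ge F_v(z)$. Theorem 2 gives faithfulness at least

$$\rho(d/k)\,\mathrm{OPT}_k-3\tau d\ge(\rho(d/k)-\epsilon)\,\mathrm{OPT}_k.$$

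Now let $\|v-v'\|=\delta$. The two games differ by at most $k\delta$ on $k$-sets, so (8) gives $\|\pi-\pi'\|_1\le k\delta/\tau$. Since $\|\mathbf 1-z\|_1\ge d-k$,

$$\|u-u'\|_1\le2\|z-z'\|_1\le2d\|y-y'\|_1\le2dk^2\delta/\tau.$$

Inequality (4) now gives the Lipschitz constant $O(d^3/\tau^2)=O(d^5/\epsilon^2)$. When $k$ divides $d$, Theorem 1(b) supplies the matching upper bound. $\square$

### A.4 Proof for Theorem 4

The vector $\Psi_T$ averages $\psi(v,\cdot)$ over $0,w_1,\dots,w_{T-1}$ with fixed weights. Each $w_t$ is continuous in $v$, so the rule is stable. Its soft selection is $w_T$.

Write $F=F_v$, $\ell_t=\ell(w_t)$ and $\Psi_t=\lambda_t\mathbf 1+\tau\ell_t$, and put $B=\sqrt{dT}$. All scores lie in $[0,1]$. The budget is at most $d/2$, which forces $\lambda_t\ge0$. Also $1/T\le\|w_t\|_1\le de^{(1-\lambda_t)/\tau}$. Hence

$$0\le\lambda_t\le1+\tau\ln(dT)\le2B.$$

Our parameters give $kB/(\alpha T)\le\epsilon/50$.

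**Progress in one step.** Let $E_t=F(w_t)+\tau H(w_t)$, which lies in $[0,d]$. Put $h_t=w_{t+1}-w_t$ and $\Lambda_t=\lambda_t+(\lambda_{t+1}-\lambda_t)/\alpha$. By (5),

$$\psi(v,w_t)=\Psi_t+\frac{\Psi_{t+1}-\Psi_t}{\alpha}=\Lambda_t\mathbf 1+\tau\ell_{t+1}+\tau\Big(\frac1\alpha-1\Big)(\ell_{t+1}-\ell_t). \tag{9}$$

The entries of the Hessian of $F$ lie in $[-1,0]$, and $H$ is concave. Therefore

$$E_{t+1}-E_t\ge\langle\psi(v,w_t)-\tau\ell_{t+1},h_t\rangle-\tfrac d2\|h_t\|_2^2.$$

Using (9), (7), $\langle\mathbf 1,h_t\rangle=k/T$ and $4\tau(1/\alpha-1)\ge2d$, we obtain

$$E_{t+1}-E_t\ge k\Lambda_t/T+\|h_t\|_2^2. \tag{10}$$

Since $\sum_t\Lambda_t\ge-2B/\alpha$, summing (10) gives $\sum_t\|h_t\|_2^2\le d+2kB/(\alpha T)\le2d$. By Cauchy–Schwarz,

$$\sum_t\|h_t\|_2\le\sqrt2\,B. \tag{11}$$

**Comparison with the optimum.** Let $O$ be an optimal $k$-set. Since $s/(1+e^s)\le1$ for all real $s$, we have $(1-w_{t,i})\Psi_{t,i}\le\lambda_t+\tau$. Define

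$$D_t=\mathrm{OPT}_k-k\tau-E_t,\qquad r_t=\sum_{i\in O}(1-w_{t,i})(\Psi_{t+1,i}-\Psi_{t,i})-k(\lambda_{t+1}-\lambda_t).$$

Inequality (6) and the first equality in (9) give $k\Lambda_t\ge D_t-r_t/\alpha$. By (10), $D_{t+1}\le(1-1/T)D_t+r_t/(\alpha T)$. With $c_t=(1-1/T)^{T-1-t}$, this yields

$$D_T\le\Big(\frac1e+\frac1T\Big)\mathrm{OPT}_k+\frac1{\alpha T}\sum_{t=1}^{T-1}c_tr_t.$$

**The error term.** For $a_t\in[0,1]$, summation by parts gives

$$\Big|\sum_ta_t(b_{t+1}-b_t)\Big|\le\max_t|b_t|\,\Big(2+\sum_t|a_{t+1}-a_t|\Big).$$

The sequence $c_t$ has total variation at most 1. By (11), each sequence $c_t(1-w_{t,i})$ has total variation at most $1+\sqrt2B$. Thus

$$\Big|\sum_tc_tr_t\Big|\le k(3+\sqrt2B)+6kB\le11kB.$$

Finally $F(w_T)\ge E_T-\tau d$, so

$$F(w_T)\ge\Big(1-\frac1e\Big)\mathrm{OPT}_k-2\tau d-\frac kT-\frac{11\epsilon}{50}\ge\Big(1-\frac1e-\epsilon\Big)\mathrm{OPT}_k.\qquad\square$$

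### A.5 Proof for Theorem 5

We work with unnormalized games. Dividing a game by its norm changes neither the ratios nor a claim made for all $\tau$.

**Part (a).** Drawing $w\sim\mu$ and then $S\sim w$ gives a fixed distribution of $S$. Fix an integer $M\ge8/\epsilon$, and put

$$s=(2M+1)k,\qquad L=\lceil k/M\rceil,\qquad p=\Pr(|S|\le s).$$

Assume $d\ge2M^2s$, and choose a set $D$ of $Mk$ features uniformly at random. For each $S$ with $|S|\le s$, Markov's inequality bounds the probability of $|S\cap D|\ge L$ by $sM^2/d\le1/2$. We can therefore fix $D$ with $\Pr(|S\cap D|<L)\ge p/2$.

Choose $k$ further features $G$, let $R=N\setminus(D\cup G)$, and define the monotone submodular game

$$v(S)=\min\{k,\ |S\cap G|+|S\cap R|/M\}+2\min\{L,\ |S\cap D|\}.$$

If $|S|>s$, then $|S\cap R|>Mk$, and the features of $G$ have zero marginal contribution. Their scores are therefore at most $p$. Every feature of $D$ has score at least $2\cdot p/2=p$. Since $|D|=Mk$, a soft selection $x$ keeps each feature of $G$ with probability at most $1/M$. Hence

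$$F_v(x)\le k/M+k/M+2L\le4k/M+2.$$

As $\mathrm{OPT}_k\ge v(G)=k$, the claim follows for $k\ge4/\epsilon$.

**Part (b): the games.** Let $\delta=\min(\epsilon/6,1/10)$ and $r(z)=\operatorname{sign}(z)\max(|z|-\delta,0)$. For $|t|\le2\delta$, define

$$Q_t(z)=\cosh r(z)+\delta\,(3+\cos(z-t)),\qquad U_t(a,b)=e^{-a-b}\,Q_t(a-b).$$

Then $Q_t'(z)=\sinh r(z)+\delta\sin(t-z)$. Put

$$G_t^\pm(z)=Q_t(z)\pm Q_t'(z)=e^{\pm r(z)}+\delta\,(3+\cos(z-t)\mp\sin(z-t)).$$

Each of the two summands is positive and bounds the absolute value of its own derivative almost everywhere. For the second summand this uses $\sqrt2\le3-\sqrt2$. So $\ln G_t^\pm$ is 1-Lipschitz. It follows that

$$-\partial_aU_t=e^{-a-b}G_t^-(a-b),\qquad-\partial_bU_t=e^{-a-b}G_t^+(a-b) \tag{12}$$

are positive and nonincreasing in both variables, and that their logarithms are 2-Lipschitz in each variable.

Take disjoint groups $A$ and $B$ of $2k$ features each. Put $K=\delta k$, $a_S=|S\cap A|/K$ and $b_S=|S\cap B|/K$. By (12), the game

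$$v_t(S)=U_t(0,0)-U_t(a_S,b_S)$$

is monotone submodular. It is continuous in $t$, and the other $d-4k$ features are null.

We have $1+2\delta\le U_t(0,0)\le1+4\delta$. Taking $\lfloor k/2\rfloor\ge k/3$ features from each group leaves $U_t\le(1+4\delta)e^{-2/(3\delta)}\le2\delta$. Also $U_t(a,b)\ge\frac12e^{-\delta-2\min(a,b)}$. Therefore

$$\mathrm{OPT}_k\ge1,\qquad v_t(S)\le\tfrac12+5\delta+\min(a_S,b_S). \tag{13}$$

**The scores.** For any preference $w$, let $\bar a$ and $\bar b$ be the means of $a_S$ and $b_S$ under $S\sim w$. Put $Y=|a_S-\bar a|+|b_S-\bar b|+1/K$. For $i\in A$, integrating (12) over an interval of length $1/K$ gives

$$e^{-2Y}\le\frac{K\,\Delta_iv_t(S)}{-\partial_aU_t(\bar a,\bar b)}\le e^{2Y}.$$

The analogous bound holds for $B$. By Hoeffding's lemma, $a_S-\bar a$ and $b_S-\bar b$ are sub-Gaussian with variance proxy $1/(2\delta^2k)$. So $\mathbb E\,e^{\pm2Y}\to1$ as $k\to\infty$, uniformly in $w$. Consequently, uniformly in $w$, $t$, $i\in A$ and $j\in B$,

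$$\frac{\psi_j(v_t,w)}{\psi_i(v_t,w)}=(1+o(1))\,\frac{G_t^+(\bar a-\bar b)}{G_t^-(\bar a-\bar b)}. \tag{14}$$

**The fold.** Let $z(t)$ be the value of $\bar a-\bar b$ at the preference $w(v_t/\|v_t\|)$. This is a continuous function of $t$. Since $Q_{-t}(-z)=Q_t(z)$, we may assume $z(0)\ge0$; otherwise exchange the groups and replace $t$ by $-t$.

If $z(2\delta)\ge-\delta$, choose $t=2\delta$. Otherwise, the intermediate value theorem gives $t\in[0,2\delta]$ with $z(t)=-\delta$. Write $z=z(t)$ and $r=r(z)$. In both cases $r\ge0$, and one of the following holds:

- $r=0$ and $t-z\in[\delta,3\delta]$;
- $t-z=\delta-r$.

Either way $\sin(t-z)\ge\sin\delta-r$, so

$$Q_t'(z)\ge\delta\sin\delta+\tfrac12\sinh r,\qquad Q_t(z)\le2+\sinh r.$$

Thus $Q_t'(z)/Q_t(z)\ge\delta^2/3$, which gives $G_t^+(z)/G_t^-(z)\ge1+2\delta^2/3$. Put $\kappa=\delta^2/2$. For large $k$, (14) yields

$$s_B:=\min_{j\in B}\psi_j\ \ge\ (1+\kappa)\,s_A,\qquad s_A:=\max_{i\in A}\psi_i>0. \tag{15}$$

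**The loss.** By (15), the hard selection lies in $B$ however ties are broken. By (13), its ratio is at most $1/2+5\delta$.

For a soft selection, a feature with score $s$ has selection odds $\omega(s)=e^{(s-\lambda)/\tau}$. The probabilities sum to $k$. The $2k$ features of $B$ therefore force $\omega(s_B)\le1$, and the $d-4k$ null features force $\omega(0)\le k/(d-5k)$. Since $\ln\omega$ is affine and increasing, (15) gives

$$\omega(s_A)\le\omega(s_B)^{1/(1+\kappa)}\,\omega(0)^{\kappa/(1+\kappa)}\le\Big(\frac{k}{d-5k}\Big)^{\kappa/(1+\kappa)}.$$

This bound does not involve $\tau$. Once $d/k$ is large, the selected set $S$ has $\mathbb E\,a_S\le2\omega(s_A)/\delta\le\delta$. By (13), its ratio is at most $1/2+6\delta\le1/2+\epsilon$. $\square$
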